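# SlimSecAgg: Secure Aggregation with Asymptotically Optimal Storage in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Secure aggregation lets a server add up the models of $N$ users without learning the individual models. The LightSecAgg protocol achieves this with perfect privacy against $T$ colluding users and resiliency against $D$ dropouts whenever $T+D<N$. For a model of size $d$, each user stores $(1+\frac{N}{N-T-D})d$ key symbols, because it holds its own mask in addition to a share of every mask. We propose SlimSecAgg, in which the same stored symbols serve both purposes. It provides the same two guarantees, with no trusted party, and stores $(1+\varepsilon)\frac{N-T}{N-T-D}d$ symbols per user whenever $N-T$ is large in terms of $\varepsilon$. Its offline communication and randomness are within a factor $1+\varepsilon$ of those of LightSecAgg, and its recovery messages are within a factor that depends only on $\varepsilon$. We also show that for $D\ge1$ every protocol needs $\frac{N-T}{N-T-D}d$ symbols, even with a trusted dealer and unlimited communication. This determines the minimum storage asymptotically, uniformly in the privacy and dropout thresholds. When $N-T-D=\Omega(N)$, we also determine the order of the second term.

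## 1 Introduction

In federated learning (FL), a server repeatedly aggregates models trained on users' devices. Secure aggregation [1] hides the individual models, even if some users collude with the server and others drop out. Information-theoretic protocols for this task prepare correlated keys offline. These keys are longer than the model, and the devices must hold them until aggregation takes place.

The main theorem of So et al. [2] states that LightSecAgg tolerates any $T$ colluding and $D$ dropped users with $T+D<N$. Zhao and Sun [3] proved that this threshold and LightSecAgg's online communication are the best possible, and they left the minimum key size open. We ask how little a user can store while retaining the guarantees of that theorem.

**Contributions.** Write $L=N-T$, and call $G=N-T-D$ the *gap*. We reduce the storage per model symbol from $1+N/G$ to $(1+\varepsilon)L/G$ (Theorem 1), and prove that $L/G$ is necessary (Theorem 2). For $T=N/2$ and $D=N/10$, the storage falls from $3.5d$ to $(1.25+o(1))d$. For $T=N/2$ and $D=N/2-1$, it falls from $(N+1)d$ to $(\frac12+o(1))Nd$. When $L=o(N)$, the gain is an unbounded factor. The same results give the asymptotically minimum joint entropy of the keys. For $G=\Omega(L)$, they also show that the optimal storage is $L/G+\Theta(G^{-1/2})$, and that approaching it requires longer recovery messages than those of LightSecAgg.

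The design has two ingredients. First, each user derives its mask from its own shares, and the users move among evaluation points so that all masks can be added at a common point. Second, when the gap is narrow, small committees of surviving users prevent dropped colluders from exploiting the recovery messages.

**Related works.** The closest works are [2] and [3], and we use the two-round model of [3]. That paper gives partial results on randomness for $T=0$. The first, elementary part of our converse extends that kind of counting to collusion. Yi et al. [4] study the randomness and communication spent on distributing keys. Zhu, Wan and Caire [5] do so with dropouts, obtaining rates that are optimal or within a factor of two. Our objective is the size of the key that a user retains. Other work treats uncoded groupwise keys [6], key size when the participants are selected before they transmit [7], and communication rates in decentralized networks [8]. To our knowledge, storage $(1+o(1))L/G$ for general $T$ and $D$ has not been achieved before.

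Several of our tools are borrowed. Varying a node's evaluation point across coordinates comes from the regenerating codes of Ye and Barg [9]. There each node has its own points, whereas our users draw from a common pool, which makes sums recoverable. We also use Shamir and packed secret sharing [10, 11], random committees in the spirit of Bracha [12], and the randomness extraction of Damgård and Nielsen [13]. The refined converse adapts the cut-set argument of Dimakis et al. [14].

## 2 Problem Setting

There are $N\ge2$ users, and user $i$ holds a model $\mathbf x_i\in\mathbb F_q^d$. Throughout,
$$U=N-D,\qquad L=N-T,\qquad G=U-T\ge1 .$$

All $N$ users first complete an offline phase over private channels. It leaves user $i$ with a key $K_i$, which contains all the randomness that the user will need. The keys are independent of the models. User $i$ then uploads a message $\tilde{\mathbf x}_i$. The server announces the set $S$ of surviving users, where $|S|\ge U$, and each $i\in S$ sends a recovery message $\mathbf y_i^S$. Both messages are functions of $(\mathbf x_i,K_i)$. We require the following.

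- **Threat model and privacy guarantee.** All parties are honest but curious. Fix $S$ and a coalition $C$ with $|C|\le T$. The *view* consists of all $N$ uploads, all recovery messages from $S$, the models $\mathbf x_C$, and everything that $C$ generated or received offline. Its distribution must depend on the models only through $\mathbf x_C$ and $\sum_{i\in S}\mathbf x_i$.
- **Dropout-resiliency guarantee.** For every $A\subseteq S$ with $|A|=U$, the messages $(\tilde{\mathbf x}_i)_{i\in S}$ and $(\mathbf y_i^S)_{i\in A}$ determine $\sum_{i\in S}\mathbf x_i$ without error.

**Goal.** A protocol has *storage rate* $R$ if every key consists of at most $Rd$ symbols of $\mathbb F_q$. We seek the infimum $R^*$ of $R$ over all $d$ and all protocols, including those whose keys come from a trusted dealer.

## 3 Overview of the Baseline Protocol: LightSecAgg

In LightSecAgg, user $j$ draws a uniform mask $\mathbf z_j$ and uploads $\mathbf x_j+\mathbf z_j$. Beforehand, it splits the mask into linear shares of size $d/G$, any $U$ of which determine it and any $T$ of which reveal nothing. Each survivor returns the sum of its shares of the masks in $S$, and the server decodes $\sum_{j\in S}\mathbf z_j$. The storage rate is
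$$1+\frac NG=\frac LG+1+\frac TG .$$
The term $1$ pays for the user's own mask. The term $T/G$ pays for protecting all $N$ masks, although a coalition of size $T$ already knows $T$ of them. We remove both terms to first order.

## 4 SlimSecAgg Protocol

We first describe the keys as coming from a dealer, and remove the dealer in Section 4.3. We use finite fields $\mathbb F_q\subseteq\mathbb F_0\subseteq\mathbb F$ with $|\mathbb F_0|\ge2N$. Evaluation points lie in $\mathbb F_0$. Model symbols are packed $\mathbb F_q$-linearly into elements of $\mathbb F$, which preserves sums and rates. We write $\mathbb F[X]^a_{<k}$ for the $a$-tuples of polynomials of degree less than $k$.

Consider first $N=7$, $T=4$ and $D=1$, where LightSecAgg has rate $4.5$. Fix eight points. A *placement* $u$ puts the users on distinct points $u(1),\dots,u(7)$ and leaves one point $b_u$ free. Let $\tau_ju$ be the placement obtained by moving user $j$ to $b_u$. The model has one coordinate per placement.

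For each $u$, the dealer draws $f_u\in\mathbb F[X]^3_{<5}$ and $r_u\in\mathbb F[X]_{<6}$ with $r_u(b_u)=0$. User $i$ stores their values at $u(i)$, so the rate is $4$. Let $M_1,\dots,M_7\in\mathbb F^{1\times3}$ be public vectors, any three of them independent. User $j$ masks coordinate $u$ with $M_jf_{\tau_ju}(b_u)$, which it knows because it sits at $b_u$ in $\tau_ju$. For recovery, user $i$ sends the value at $u(i)$ of
$$r_u(X)+\sum_{j\in S}\frac{X-u(j)}{b_u-u(j)}\,M_jf_{\tau_ju}(X).$$
It knows the terms $j\ne i$, and the term $j=i$ vanishes there. Any six values determine this polynomial, whose value at $b_u$ is the aggregate mask.

### 4.1 General Description for a Wide Gap

Choose positive integers $g$ and $\delta$ with $g\mid\delta$ and
$$\kappa:=G-\delta-g+1\ge1 .$$
Let $\mathbb F=\mathbb F_0(\theta)$, where $\theta$ has degree $N^5$ over $\mathbb F_0$. Define $M_j\in\mathbb F^{\kappa\times L}$ by
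$$M_j(t,h)=\theta^{h(tN+j)},\qquad 0\le t<\kappa,\quad 0\le h<L. \tag{1}$$

Split the users into $n=\lceil N/g\rceil$ nonempty groups of size at most $g$, and label the members of each group by distinct elements of $\mathbb Z_g$. Fix $n+\delta/g$ disjoint *slots*, each consisting of $g$ points labelled by $\mathbb Z_g$. This takes fewer than $2N$ points.

A *placement* $u$ gives each group its own slot and a shift in $\mathbb Z_g$. User $j$ sits at the point $u(j)$ of that slot whose label is the user's label plus the shift. Let $B(u)$ be the set of $\delta$ points in the unused slots.

A *flag* is a pair $(u,b)$ with $b\in B(u)$. For each user $j$, exactly one placement $v$ agrees with $u$ outside the group of $j$ and has $v(j)=b$. Put
$$\tau_j(u,b)=(v,u(j)).$$
The old slot of the group is unused in $v$, so this is again a flag. Applying $\tau_j$ twice returns $(u,b)$. The model is divided into one block of $\mathbb F^\kappa$ per flag.

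**Offline generation of keys.** For each flag $(v,b')$, draw $f_{(v,b')}\in\mathbb F[X]^L_{<T+\kappa}$. For each placement $u$, draw $r_u\in\mathbb F[X]^\kappa_{<U}$ subject to vanishing on $B(u)$. All draws are uniform and independent. User $i$ stores all values $f_{(v,b')}(v(i))$ and $r_u(u(i))$.

**Masking and uploading of local models.** User $j$ uploads $\tilde{\mathbf x}_j=\mathbf x_j+\mathbf z_j$, where
$$\mathbf z_j(u,b)=M_jf_{\tau_j(u,b)}(b). \tag{2}$$
The user holds the required value because $v(j)=b$.

**One-shot aggregate-model recovery.** Let $\lambda_{u,b,j}$ be the polynomial of degree $\delta+g-1$ that equals $1$ at $b$ and vanishes on $B(u)\setminus\{b\}$ and on the slot containing $u(j)$. For every $u$, user $i\in S$ sends $Q_u(u(i))$, where
$$Q_u(X)=r_u(X)+\sum_{j\in S}\sum_{b\in B(u)}\lambda_{u,b,j}(X)\,M_jf_{\tau_j(u,b)}(X). \tag{3}$$
The server interpolates $Q_u$ and reads the aggregate mask from its values on $B(u)$.

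Per placement, the model has $\delta\kappa$ symbols, a key has $\delta L+\kappa$, and a recovery message has $\kappa$. Recovery messages therefore have length $d/\delta$, and the storage rate is
$$R_{\rm wide}=\frac{L}{G-\delta-g+1}+\frac1\delta . \tag{4}$$

### 4.2 Extension to a Narrow Gap

The factors $\lambda_{u,b,j}$ use up part of the gap, which is too costly when $G$ is bounded. We now omit them and give each user its missing term in hidden form. Revealing $Q_u$ would expose that term to colluders outside $S$. We therefore also pad the recovery messages, and let committees inside $S$ remove the pads only as far as decoding requires.

Take $g=\delta=1$, and use the notation $b_u$ and $\tau_ju$ of the example. Fix $\eta$ with $1/\eta$ a positive integer, assume $L\ge16/\eta^3$, and set
$$w=\lfloor\eta^3L/8\rfloor\ge2,\qquad p=1/w,\qquad \mu=pL\in[8/\eta^3,\,16/\eta^3].$$
The *committees* are the sets $\Gamma=\xi^{-1}(1)$, one for each function $\xi:[N]\to[w]$, counted with multiplicity. Exactly $n_{|S|}=w^{|S|}(w-1)^{N-|S|}$ of them lie inside $S$. A uniformly chosen one of these contains each member of $S$ independently with probability $p$.

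Let $\ell$ be a common multiple of $G$, $2/\eta$ and $n_U,\dots,n_N$, and put $a=L\ell/G+\eta L\ell$. Take $|\mathbb F_0|\ge\max(2N,\ell)$, and let $E$ be an $(\eta\ell/2)\times\ell$ Vandermonde matrix with distinct nodes in $\mathbb F_0$. The field $\mathbb F$ and public matrices $M_j\in\mathbb F^{\ell\times a}$ are supplied by Lemma 3 in Appendix A. The model has one block of $\mathbb F^\ell$ per placement.

**Offline generation of keys.** For each $u$, draw uniform $f_u\in\mathbb F[X]^a_{<U}$ and uniform $r_u\in\mathbb F[X]^\ell_{<U}$ with $r_u(b_u)=0$. Write $P_{u,j}=M_jf_{\tau_ju}$. User $i$ stores
$$f_u(u(i))\qquad\text{and}\qquad c_i(u)=r_u(u(i))+P_{u,i}(u(i)).$$

Next, fix a linear surjection $\sigma_u:\mathbb F^N\to\mathbb F^{D+1}$ whose kernel is the $(U-1)$-dimensional space
$$Z_u=\{(\Delta(u(i)))_{i\in[N]}:\ \Delta\in\mathbb F[X]_{<U},\ \Delta(b_u)=0\}.$$
A *pad of type* $(\Gamma,e)$ is a uniform element of the vector space
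$$\{(\pi,\rho)\in\mathbb F^N\times\mathbb F[X]^{D+1}_{<|\Gamma|-e}:\ \sigma_u(\pi)=\rho(b_u)\}, \tag{5}$$
where $\rho=0$ if $|\Gamma|\le e$. User $i$ stores $\pi_i$, and also $\rho(u(i))$ if $i\in\Gamma$. For each $u$, each committee and each integer $0\le e\le2\mu$, the dealer prepares $\ell/n_U$ pads. All draws are independent.

**Masking and uploading of local models.** User $j$ masks block $u$ with $\mathbf z_j(u)=P_{u,j}(b_u)$.

**One-shot aggregate-model recovery.** Put
$$Q_u=r_u+\sum_{j\in S}P_{u,j},\qquad s=|S|-U,\qquad e=\lfloor p(s+\eta L/2)\rfloor\le2\mu .$$
By a fixed rule depending only on $S$, assign to each coordinate $t\in[\ell]$ a committee $\Gamma_t\subseteq S$, using each such committee $\ell/n_{|S|}$ times. For each $u$, give coordinate $t$ its own pad $(\pi^t,\rho^t)$ of type $(\Gamma_t,e)$.

Let $O_S\subseteq\mathbb F^N$ be the space of vectors that vanish on $S$, and let $\Pi$ be the quotient map of $\mathbb F^{D+1}$ by $\sigma_u(O_S)$. For each $u$, user $i\in S$ sends

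1. $Q_{u,t}(u(i))+\pi_i^t$ for every $t$, where $Q_{u,t}$ is coordinate $t$ of $Q_u$;
2. $\Pi\rho^t(u(i))$ for every $t$ with $i\in\Gamma_t$;
3. $EQ_u(u(i))$.

Parts 1 and 2 yield most coordinates of the aggregate mask $Q_u(b_u)$, and part 3 supplies the rest.

### 4.3 Removing the Dealer

In both protocols, $K_i=\mathcal K_i(\omega)$ for an $\mathbb F$-linear map $\mathcal K_i$ and a uniform seed $\omega$. We apply the method of [13]. Split the model into $L$ equal parts, and fix a Vandermonde matrix $W\in\mathbb F^{L\times N}$ with distinct nodes. Each user $j$ draws a seed $\omega_j$ for model size $d/L$ and sends $\mathcal K_i(\omega_j)$ to each user $i$. For part $h$, user $i$ keeps only
$$\sum_{j}W_{h,j}\,\mathcal K_i(\omega_j)=\mathcal K_i(\omega^{(h)}),\qquad \omega^{(h)}:=\sum_jW_{h,j}\,\omega_j .$$
These sums can be accumulated as the messages arrive. Privacy will not rely on colluders erasing anything.

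## 5 Theoretical Analysis

### 5.1 Theoretical Guarantees

In our main result, $d$ is any multiple of a block length determined by the other parameters (see Remark 2).

**Theorem 1.** *For every $\varepsilon\in(0,1]$ there are constants $L_0(\varepsilon)$ and $\beta(\varepsilon)$ with the following property. Let $T+D<N$ and $N-T\ge L_0(\varepsilon)$. Over any $\mathbb F_q$, there is a protocol with no trusted party that is private against any $T$ colluding users, is resilient against any $D$ dropouts, and has storage rate*
$$R\le(1+\varepsilon)\frac{N-T}{N-T-D}.$$
*Offline, each user sends at most $(1+\varepsilon)(N-1)d/G$ symbols and draws at most $(1+\varepsilon)Ud/G$ random symbols. Online, it uploads $d$ symbols and then at most $\beta(\varepsilon)d/G$ recovery symbols. The keys have joint entropy at most $(1+\varepsilon)ULd/G$ symbols.*

*In addition, for every $N$ and every integer $1\le\delta<G$, both guarantees are achieved with no trusted party, storage rate $\frac{L}{G-\delta}+\frac1\delta$, and recovery messages of length $d/\delta$.*

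**Theorem 2.** *Let $D\ge1$. Every protocol with the two guarantees, linear or not and with or without a dealer, satisfies the following.*

*(a) $R\ge L/G$, and the keys have joint entropy at least $ULd/G$ symbols.*

*(b) $R\ge\big(L+\sqrt{2G}-\tfrac52\big)/G$.*

*(c) If recovery messages have at most $d/\delta$ symbols, then $R\ge\frac LG+\frac{\delta-3}{2G}$.*

Appendices A and B contain the proofs.

**Corollary 1.** *As $N-T\to\infty$, uniformly over $T\ge0$ and $D\ge1$ with $T+D<N$,*
$$R^*=(1+o(1))\frac{N-T}{N-T-D},$$
*and the minimum joint key entropy per model symbol is $(1+o(1))UL/G$. If also $L=O(G)$, then $R^*=L/G+\Theta(G^{-1/2})$.*

The first two statements combine Theorem 1 with Theorem 2(a). For the last, take $\delta=\lceil\sqrt G\rceil$ in Theorem 1 and compare with Theorem 2(b).

**Remark 1.** The longer recovery messages are necessary. Let $L=O(G)$ and $\max(6,\sqrt G)\le\delta\le G/2$. By Theorems 1 and 2(c), the least storage rate with recovery messages of length $d/\delta$ is $L/G+\Theta(\delta/G)$. At LightSecAgg's message length $d/G$, the excess over $L/G$ is at least $\frac12-\frac{3}{2G}$.

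**Remark 2.** The results concern long inputs. With $g=\delta$, the wide-gap protocol without a dealer has block length $L\,[\mathbb F:\mathbb F_q]\,\delta\kappa\,g^n(n+1)!$. For $G=\Omega(N)$ and the choice $g=\Theta(\varepsilon G)$ used in the proof, this is $N^{O(1/\varepsilon)}$. For $g=1$, including the narrow-gap protocol, the block length is at least exponential in $N$. The constant $L_0(\varepsilon)$ is very large, and users compute more than in LightSecAgg. We claim no practical speedup.

### 5.2 Complexity Analysis of SlimSecAgg

Table 1 compares the costs in Theorem 1 with those of LightSecAgg at $U=N-D$, the choice that minimizes its storage. For fixed $\varepsilon$, every communication cost keeps its order. The storage falls by a factor of at least $(1+U/L)/(1+\varepsilon)$.

**Table 1.** Costs per user and per model symbol.

| | LightSecAgg | SlimSecAgg |
|---|---|---|
| Offline storage | $1+N/G$ | $(1+\varepsilon)L/G$ |
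| Offline communication | $(N-1)/G$ | $(1+\varepsilon)(N-1)/G$ |
| Local randomness | $U/G$ | $(1+\varepsilon)U/G$ |
| Masked upload | $1$ | $1$ |
| Recovery message | $1/G$ | $\beta(\varepsilon)/G$ |

If $G\ge32/\varepsilon^2$, the proof gives $16/\varepsilon$ in place of $\beta(\varepsilon)$ and needs no further condition on $L$.

## 6 Conclusion and Future Works

The privacy and dropout guarantees of LightSecAgg can be met with storage rate $(1+o(1))\frac{N-T}{N-T-D}$, and no protocol that tolerates dropouts does better to first order. The exact optimum for a fixed number of users remains open. It would also be useful to approach the limit with short blocks, and to extend the analysis from a single aggregation to asynchronous FL, where users consume keys at different speeds.

# Appendix

## A Proof of Theorem 1

We first state two lemmas. They are proved, together with Lemma 3 below, in Appendix C.

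**Lemma 1.** *Let $1\le\kappa\le L$, and let $M_j$ be given by (1). For any $J\subseteq[N]$ of size $L$ and any distinct points $p_j\in\mathbb F_0$, the map $\varphi\mapsto(M_j\varphi(p_j))_{j\in J}$ is a bijection from $\mathbb F[X]^L_{<\kappa}$ to $(\mathbb F^\kappa)^J$.*

**Lemma 2.** *Let $v(1),\dots,v(N),b$ be distinct points, and let $C\subseteq C'\subseteq[N]$ with $|C'|=T$. Let $M_1,\dots,M_N$ be matrices of full row rank with $a$ columns, and let $\Lambda$ be a possibly empty matrix with $a$ columns. Suppose that*
$$\varphi\mapsto\big((M_j\varphi(v(j)))_{j\notin C'},\ \Lambda\varphi(b)\big) \tag{6}$$
*is surjective on $\mathbb F[X]^a_{<\kappa}$. Then, for uniform $f\in\mathbb F[X]^a_{<T+\kappa}$, the following tuple is uniform:*
$$\big((f(v(i)))_{i\in C},\ (M_jf(v(j)))_{j\notin C},\ \Lambda f(b)\big).$$

For each coalition $C$, fix a superset $C'$ of size $T$. We call the stored values of the polynomials $f$ the *$f$-shares*.

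### A.1 The Wide-Gap Protocol

**(Dropout-resiliency guarantee)** Consider the term $(j,b)$ of (3) at $X=u(i)$, and write $\tau_j(u,b)=(v,u(j))$. If $i$ is in the group of $j$, the term is zero. Otherwise $u(i)=v(i)$, and the term is determined by an $f$-share of user $i$. So every user $i\in[N]$ can compute $(Q_u-r_u)(u(i))$ from its $f$-shares, and hence $Q_u(u(i))$ from its key.

We have $\deg Q_u\le(T+\kappa-1)+(\delta+g-1)=U-1$, so any $U$ recovery messages determine $Q_u$. By (2) and (3),
$$Q_u(b)=\sum_{j\in S}\mathbf z_j(u,b)\qquad\text{for }b\in B(u). \tag{7}$$
Subtracting these values from $\sum_{j\in S}\tilde{\mathbf x}_j$ gives the aggregate.

**(Privacy guarantee)** Since $\tau_j$ is an involution, the blocks of $\mathbf z_j$ are exactly the values $M_jf_{(v,b')}(v(j))$, one for each flag $(v,b')$. Lemma 1 shows that each $M_j$ has full row rank and that (6) is surjective with $\Lambda$ empty. Apply Lemma 2 to each of the independent polynomials $f_{(v,b')}$. It follows that, for any fixed models, the $f$-shares of $C$ and the uploads $(\tilde{\mathbf x}_j)_{j\notin C}$ are jointly uniform.

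Let $\bar Q_u$ have degree less than $\delta$ and agree with $Q_u$ on $B(u)$. Given all the polynomials $f$, the difference $r'_u=Q_u-\bar Q_u$ is a translate of $r_u$ within the space from which $r_u$ was drawn. Thus $(r'_u)_u$ is uniform on the product of these spaces and independent of the polynomials $f$.

We now reconstruct the view from these uniform variables, $\mathbf x_C$ and $\sum_{j\in S}\mathbf x_j$.

- The $f$-shares of $C$ and $\mathbf x_C$ give the remaining uploads.
- The uploads and the aggregate give $\sum_{j\in S}\mathbf z_j$. By (7), this gives $\bar Q_u$, hence $Q_u$ and all recovery messages.
- For $i\in C$, the value $r_u(u(i))$ follows from $Q_u$ and the $f$-shares of $i$.

This proves privacy.

**(Seed length)** Per placement, the seed has $\delta L(T+\kappa)+\kappa(U-\delta)\le U(\delta L+\kappa)$ symbols. Its total length is therefore at most $UR_{\rm wide}\,d$.

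### A.2 The Narrow-Gap Protocol

We use the following estimate twice. For a fixed $I\subseteq S$ with $|I|\le L$ and a uniform $t\in[\ell]$, the size $|\Gamma_t\cap I|$ is binomial with mean $p|I|$ and variance at most $\mu$. Chebyshev's inequality gives
$$\Pr_t\Big[\big||\Gamma_t\cap I|-p|I|\big|\ge\eta\mu/2\Big]\le\frac{4}{\eta^2\mu}\le\frac\eta2 . \tag{8}$$
This only counts coordinates. The protocol has no failure probability.

**(Dropout-resiliency guarantee)** For $j\ne i$, user $i$ sits at $u(i)$ in $\tau_ju$, so its $f$-shares determine $P_{u,j}(u(i))$. Hence each $i\in S$ can compute
$$Q_u(u(i))=c_i(u)+\sum_{j\in S\setminus\{i\}}P_{u,j}(u(i)).$$

Let $A\subseteq S$ be a set of $U$ responding users. For $y\in\mathbb F^N$, let $\chi(y)$ be the value at $b_u$ of the polynomial of degree less than $U$ that equals $y_i$ at $u(i)$ for all $i\in A$. The linear form $\chi$ vanishes on $Z_u+O_S=\ker(\Pi\sigma_u)$. So $\chi(\pi^t)$ is determined by $\Pi\sigma_u(\pi^t)=\Pi\rho^t(b_u)$.

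Suppose that $|\Gamma_t\setminus A|\le e$. Then part 2 provides at least $|\Gamma_t|-e$ values of $\Pi\rho^t$, which determine it. Applying $\chi$ to part 1 and subtracting $\chi(\pi^t)$ gives $Q_{u,t}(b_u)$.

For every other $t$, we have $|\Gamma_t\cap(S\setminus A)|>ps+\eta\mu/2$. Since $|S\setminus A|=s$, (8) shows that there are at most $\eta\ell/2$ such coordinates. Part 3 gives $EQ_u(b_u)$ by interpolation, and any $\eta\ell/2$ columns of $E$ are independent. The server thus obtains all of $Q_u(b_u)=\sum_{j\in S}\mathbf z_j(u)$.

**(Privacy guarantee)** Fix $S$ and $C$. Put $J=C\setminus S$ and $m=|J|$, so that $s+m\le D$. Call a coordinate $t$ *exposed* if $m\le\eta L$ or $|\Gamma_t\setminus C|\le e$. Let the rows of a matrix $\Phi$ over $\mathbb F_0$ be a basis for the span of the rows of $E$ and the unit vectors of the exposed coordinates. We claim that
$$m\cdot\operatorname{rank}\Phi\le\eta L\ell . \tag{9}$$

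This is clear if $m\le\eta L$. Otherwise, note that $|S\setminus C|\ge U+s-(T-m)\ge s+m$, and choose $I\subseteq S\setminus C$ of size $s+m$. An exposed coordinate has $|\Gamma_t\cap I|\le e<p|I|-\eta\mu/2$. By (8), at most $\eta\ell/2$ coordinates are exposed. Hence $\operatorname{rank}\Phi\le\eta\ell$, and (9) follows from $m\le L$.

**Lemma 3.** *There are a finite extension $\mathbb F$ of $\mathbb F_0$ and matrices $M_j\in\mathbb F^{\ell\times a}$ of full row rank with the following property. For all $S$, $C$ and placements $v$, the map (6) is surjective when $\kappa=G$, $b=b_v$, and $\Lambda$ is obtained by stacking the matrices $\Phi M_j$ for $j\in J$.*

*Step 1: removing the pads.* Condition on all polynomials $f_u$ and $r_u$. Fix $u$ and an unexposed coordinate $t$. Consider the coalition's part of the pad $(\pi^t,\rho^t)$ together with all messages in parts 1 and 2 for this coordinate. We claim that their joint law depends on $Q_{u,t}$ only through its values at $b_u$ and on $u(C\cap S)$.

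Indeed, replace $Q_{u,t}$ by $Q_{u,t}+\Delta$, where $\deg\Delta<U$ and $\Delta$ vanishes at those points. Put $y_i=\Delta(u(i))$ for $i\in S$ and $y_i=0$ otherwise. Then $y$ vanishes on $C$ and lies in $Z_u+O_S$. Let $\psi$ be the polynomial of degree $|\Gamma_t\cap C|$ that vanishes on $u(\Gamma_t\cap C)$ and equals $1$ at $b_u$. Since $t$ is unexposed, $\deg\psi<|\Gamma_t|-e$. Therefore
$$(\pi^t,\rho^t)\mapsto\big(\pi^t-y,\ \rho^t-\psi\,\sigma_u(y)\big)$$
is a translation of the space (5). It preserves the coalition's part of the pad and cancels $\Delta$ in part 1. It also preserves part 2, because $\Pi\sigma_u(y)=0$. This proves the claim.

All pads, used or unused, are independent. The polynomials $\Phi Q_u$ determine part 3 and every exposed $Q_{u,t}$. The values of $Q_u$ on $u(C\cap S)$ follow from the coalition's $f$-shares and values $c_i(u)$. So the whole view can be sampled, without further access to the models, from
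$$\mathbf x_C,\quad(\tilde{\mathbf x}_j)_{j\in[N]},\quad\text{the $f$-shares of }C,\quad(c_i(u))_{i\in C,\,u},\quad\big(Q_u(b_u),\,\Phi Q_u\big)_u . \tag{10}$$

*Step 2: the distribution of (10).* Complete $\Phi$ to an invertible matrix by adding rows $\Phi'$. Then $\Phi r_u$ and $\Phi'r_u$ are independent. For any fixed models, the following three collections are independent and uniform on their respective spaces.

- The $f$-shares of $C$, the values $\Lambda f_v(b_v)$ for all $v$, and the uploads $(\tilde{\mathbf x}_j)_{j\notin C}$. These depend only on the polynomials $f$, and are uniform by Lemmas 2 and 3.
- The polynomials $r'_u=\Phi Q_u-\Phi Q_u(b_u)$. Given the polynomials $f$, each is a translate of $\Phi r_u$ among the polynomial tuples of degree less than $U$ that vanish at $b_u$.
- The values $\Phi'c_i(u)$ for $i\in C$. Given the polynomials $f$, these are translates of the values $\Phi'r_u(u(i))$, which are jointly uniform because $|C|\le U-1$.

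Together with $\mathbf x_C$ and the aggregate, these collections determine (10). As in A.1, they give all uploads and $Q_u(b_u)$, and hence $\Phi Q_u$. For $i\in C$,
$$\Phi c_i(u)=\Phi Q_u(u(i))-\sum_{j\in S\setminus\{i\}}\Phi P_{u,j}(u(i))+\mathbf 1_{i\in J}\,\Phi P_{u,i}(u(i)).$$
The sum is determined by the $f$-shares of $i$. For $i\in J$ and $v=\tau_iu$, we have $b_v=u(i)$, so the last term equals $\Phi M_if_v(b_v)$, which is a block of $\Lambda f_v(b_v)$. Finally, $\Phi c_i(u)$ and $\Phi'c_i(u)$ determine $c_i(u)$. This proves privacy.

**(Costs)** We count per placement. Since $1-p\ge4^{-p}$ for $0\le p\le\frac12$, the number of pads is at most
$$(2\mu+1)\,w^N\ell/n_U=(2\mu+1)(1-p)^{-D}\ell\le(2\mu+1)4^\mu\ell .$$
Each user belongs to a fraction $p$ of the committees, and $D+1\le L$. A key therefore has at most $a+\ell+(1+\mu)(2\mu+1)4^\mu\ell$ symbols. Likewise, a recovery message has at most $\ell+\mu\ell+\eta\ell/2\le(2+\mu)\ell$ symbols.

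Suppose that $T>\eta L$, so that $N=T+L\le2U/\eta$. The space (5) has dimension at most $U+(D+1)|\Gamma|$. Averaged over the committees, this is at most $U+\mu N\le U(1+2\mu/\eta)$. The polynomials $f_u$ and $r_u$ use at most $U(a+\ell)$ further seed symbols. Put
$$\mu_0=16/\eta^3,\qquad\gamma_\eta=1+(1+2\mu_0/\eta)(2\mu_0+1)4^{\mu_0}.$$
Then the storage rate is at most
$$R_{\rm narrow}=L/G+\eta L+\gamma_\eta, \tag{11}$$
and the seed has length at most $UR_{\rm narrow}\,d$.

### A.3 The Offline Phase without a Dealer

Condition on the seeds $\omega_{C'}$. The $L$ columns of $W$ outside $C'$ form an invertible matrix. Hence $\omega^{(1)},\dots,\omega^{(L)}$ are uniform, mutually independent, and independent of $\omega_{C'}$.

Moreover, each $\omega_j$ is a fixed linear combination of these $L$ seeds and those in $\omega_{C'}$. By linearity of $\mathcal K_i$, every offline message received by $i\in C$ is a function of its final key and $\omega_{C'}$.

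The view is thus a function of the views in $L$ independent executions of the dealer protocol and of the independent variable $\omega_{C'}$. Both guarantees carry over, and the storage and online rates are unchanged.

Let $R$ be the bound (4) or (11). Each user sends at most $(N-1)Rd/L$ symbols offline and draws at most $URd/L$. The final keys are functions of $\omega^{(1)},\dots,\omega^{(L)}$, so their joint entropy is at most $URd$.

### A.4 Choice of Parameters

By A.3, it remains to obtain $R\le(1+\varepsilon)L/G$ with short recovery messages.

Suppose first that $G\ge32/\varepsilon^2$. Use the wide-gap protocol with
$$g=\delta=\lfloor\varepsilon G/8\rfloor\ge\varepsilon G/16\ge2/\varepsilon .$$
Then $\kappa\ge(1-\varepsilon/4)G$, and (4) is at most $(1+\varepsilon/2)L/G+\varepsilon/2\le(1+\varepsilon)L/G$. Recovery messages have at most $16d/(\varepsilon G)$ symbols.

Now suppose that $G<32/\varepsilon^2$. Put
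$$\eta=1/\lceil64/\varepsilon^3\rceil,\qquad L_0=\max\{16/\eta^3,\ 64\gamma_\eta/\varepsilon^3\}.$$
For $L\ge L_0$, both $\eta L$ and $\gamma_\eta$ are at most $\varepsilon^3L/64\le\varepsilon L/(2G)$. So (11) is at most $(1+\varepsilon)L/G$.

- If $T>\eta L$, use the narrow-gap protocol. Its recovery messages have at most $(2+\mu_0)d\le\beta(\varepsilon)d/G$ symbols, where $\beta(\varepsilon)=32(2+\mu_0)/\varepsilon^2\ge16/\varepsilon$.
- If $T\le\eta L$, use LightSecAgg, which has both guarantees whenever $T+D<N$ [2, Theorem 1]. Its storage rate $1+N/G$ is at most (11), its joint key entropy is at most $NUd/G\le UR_{\rm narrow}\,d$, and its other costs are in Table 1.

The last statement of the theorem is (4) with $g=1$, combined with A.1 and A.3. ∎

## B Proof of Theorem 2

Let the models be independent and uniform, and measure entropy in units of $d\log q$. We use Han's inequality [15]: for random variables $Y_1,\dots,Y_k$ and a uniform $l$-subset $I\subseteq[k]$,
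$$\mathbb E_I\,H(Y_I)\ge\tfrac lk\,H(Y_1,\dots,Y_k).$$
The same holds for conditional entropies.

Fix $C$ of size $T$, and call the other $L$ users honest. Let $\Omega=((\tilde{\mathbf x}_i)_{i\in[N]},\mathbf x_C,K_C)$, and write $H_\Omega$ for entropy conditioned on $\Omega$. We begin with three facts.

**Fact 1.** *Given $\Omega$, the honest models are independent and uniform.* For honest $j$, apply privacy with $S=[N]\setminus\{j\}$, which is allowed because $D\ge1$. It shows that changing $\mathbf x_j$ does not change the law of $\Omega$. So that law depends on the models only through $\mathbf x_C$.

**Fact 2.** *Given $\Omega$, the key $K_j$ determines $\mathbf x_j$, and hence all recovery messages of $j$.* Otherwise, for some value of $K_j$, two different models give the same upload. Fix compatible keys and models for the other users, and take $S=[N]$ and a responding set that omits $j$. The server then sees the same messages for two different sums, a contradiction.

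**Fact 3.** *Given $\Omega$, the keys of any set $A$ of $G$ honest users determine all models.* By Fact 2, they determine $\mathbf x_A$ and all recovery messages of the $U$ users in $A\cup C$. For $j\notin A\cup C$, decoding the aggregate for $S=A\cup C\cup\{j\}$ gives $\mathbf x_j$.

**Proof of (a).** Facts 1 and 3 give
$$GR\ge H(K_A\mid K_C)\ge H_\Omega(K_A)\ge L .$$
This holds for all disjoint $A$ and $C$ of sizes $G$ and $T$. Fix a set $V_0$ of $U$ users, and average $H(K_{V_0})-H(K_C)\ge L$ over its $T$-subsets $C$. Han's inequality yields $(1-T/U)H(K_{V_0})\ge L$, that is, $H(K_{V_0})\ge UL/G$.

**Proof of (b) and (c).** Fix a set $V$ of $G+1$ honest users. For $j\in V$, put $A_j=V\setminus\{j\}$. For $I\subseteq A_j$, let $Y^j_I$ denote the recovery messages of the users in $I$ when $S=A_j\cup C$. Put $h_j=H_\Omega(Y^j_{A_j})$, and let $\bar h$ be the average of the $h_j$. Given $\Omega$, the messages $Y^j_{A_j}$ determine $\sum_{i\in A_j}\mathbf x_i$, so $\bar h\ge1$.

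By privacy, the honest models have entropy at least $L-1$ given $\Omega$ and $Y^j_{A_j}$. Facts 2 and 3 then imply
$$H_\Omega(K_{A_j})\ge h_j+L-1 . \tag{12}$$

We next bound the same quantity from above. Let $\mathbf s=\sum_{i\in V}\mathbf x_i$. Order $V$ uniformly at random as $j_1,\dots,j_{G+1}$, and put $I_t=\{j_1,\dots,j_{t-1}\}$. Facts 1 and 2 give $H_\Omega(K_j\mid\mathbf x_j)\le R-1$ for honest $j$. By the chain rule,
$$
\begin{aligned}
H_\Omega(K_{I_{G+1}})&\le1+\sum_{t=1}^GH_\Omega(K_{j_t}\mid K_{I_t},\mathbf s)\\
&\le1+\sum_{t=1}^G\Big(R-1+H_\Omega(\mathbf x_{j_t}\mid K_{I_t},\mathbf s)\Big).
\end{aligned}\tag{13}
$$

Given $\Omega$, the pair $(\mathbf s,Y^j_{A_j})$ determines $\mathbf x_j$, and $K_I$ determines $Y^j_I$. Therefore
$$H_\Omega(\mathbf x_j\mid K_I,\mathbf s)\le\min\{1,\ h_j-H_\Omega(Y^j_I)\}.$$
Given $j_t=j$, the set $I_t$ is a uniform $(t-1)$-subset of $A_j$. Han's inequality gives
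$$\mathbb E\,H_\Omega(\mathbf x_{j_t}\mid K_{I_t},\mathbf s)\le\min\{1,\ (G-t+1)\bar h/G\}.$$
Average (13) over the ordering and apply (12) to $I_{G+1}=A_{j_{G+1}}$. Writing $x_+=\max(x,0)$, we get
$$GR\ge L+\bar h-2+\sum_{l=1}^G(1-l\bar h/G)_+ .$$

Since $\bar h\ge1$, extending the sum to all $l\ge1$ adds only zeros. The function $x\mapsto(1-x\bar h/G)_+$ is convex, so the trapezoid rule overestimates its integral over $[0,\infty)$. The sum is therefore at least $\frac{G}{2\bar h}-\frac12$, and
$$GR\ge L+\bar h+\frac G{2\bar h}-\frac52 .$$
Part (b) follows from $\bar h+G/(2\bar h)\ge\sqrt{2G}$. Under the hypothesis of (c), we have $1\le\bar h\le G/\delta$, which gives $GR\ge L+(\delta-3)/2$. ∎

## C Proofs of the Lemmas

**Proof of Lemma 1.** The matrix of the map has rows $(j,t)$ and columns $(h,k)$, where $j\in J$, $0\le t,k<\kappa$ and $0\le h<L$. Its entries are $\theta^{h\nu(j,t)}p_j^k$, where the weights $\nu(j,t)=tN+j$ are distinct and at most $\kappa N$.

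Treat $\theta$ as an indeterminate, and expand the determinant along the $L$ column blocks indexed by $h$. There is one term for each ordered partition $(I_0,\dots,I_{L-1})$ of the rows into sets of size $\kappa$. It equals
$$\pm\,\theta^{\sum_hh\sum_{(j,t)\in I_h}\nu(j,t)}\ \prod_h\det\big(p_j^k\big)_{(j,t)\in I_h,\ 0\le k<\kappa}.$$

The exponent is uniquely maximized by sorting the rows by weight and cutting the list into consecutive blocks. Indeed, any other partition has a heavier row in an earlier block than some lighter row, and exchanging the two increases the exponent.

In sorted order, the index $j$ cycles through $J$. Since $\kappa\le L$, the rows in each consecutive block have distinct indices $j$. The Vandermonde determinants in the leading term are therefore nonzero.

The determinant is thus a nonzero polynomial over $\mathbb F_0$ of degree at most $\kappa^2NL(L-1)/2<N^5$. An element of degree $N^5$ over $\mathbb F_0$ cannot be a root. ∎

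**Proof of Lemma 2.** The tuple is linear in $f$, so it suffices to show that it takes every value. First let $C=C'$. The values of $f$ on $v(C')$ can be prescribed by interpolation. Adding $\varphi(X)\prod_{i\in C'}(X-v(i))$, with $\deg\varphi<\kappa$, preserves them. It changes the other blocks of the tuple by fixed nonzero multiples of the blocks of (6), and these changes are arbitrary by hypothesis. For a smaller $C$, compose with the surjections $M_j$ for $j\in C'\setminus C$. ∎

**Proof of Lemma 3.** Treat the entries of $M_1,\dots,M_N$ as indeterminates. The matrices $\Phi$ do not depend on them. For fixed $(S,C,v)$, we exhibit one assignment over $\mathbb F_0(\theta)$ that makes (6) surjective. Split the $a$ columns into a first part of size $L\ell/G$ and a second part of size $\eta L\ell$.

For $j\notin C'$, let $M_j$ vanish on the second part. On the first part, let it be block diagonal with $\ell/G$ copies of the matrix (1) for $\kappa=G$. By Lemma 1, the first part of $\varphi$ then produces arbitrary values of $(M_j\varphi(v(j)))_{j\notin C'}$.

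For $j\in J\subseteq C'$, let $M_j$ vanish on the first part. By (9), we can reserve disjoint sets of $\operatorname{rank}\Phi$ coordinates in the second part, one set for each $j\in J$. Since $\Phi$ has a right inverse, we can choose $M_j$ so that $\Phi M_j$ is the projection onto the coordinates reserved for $j$. The second part of $\varphi$ then produces an arbitrary value of $\Lambda\varphi(b_v)$.

So for each $(S,C,v)$, some minor of (6) that uses all of its rows is a nonzero polynomial in the indeterminates. Since $a\ge\ell$, each $M_j$ also has an $\ell\times\ell$ minor that is a nonzero polynomial. The product of these finitely many polynomials is nonzero. It therefore takes a nonzero value over any sufficiently large finite extension $\mathbb F$ of $\mathbb F_0$, and such a point gives the required matrices. ∎
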